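# Tight Worst-Case Regret Bounds for Every Way of Sharing Gaussian Seeds in Sleeping Semi-Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the regret of combinatorial Thompson sampling depends on which arms share their randomness. For sleeping semi-bandits with $N$ arms, super arms of size at most $m$ and horizon $T$, Huang, Hu and Pan obtain $\tilde\Theta(m\sqrt{NT})$ with independent Gaussian seeds and $\tilde\Theta(\sqrt{mNT})$ with one shared seed. We show that independence accounts for only the square root of this ratio. Switching off the noise of frequently played arms gives $\tilde O(m^{3/4}\sqrt{NT})$ with independent seeds, and no independent symmetric noise does better.

We then settle every pattern of sharing. For each entrywise nonnegative correlation matrix $C$ of the seeds, the best worst-case regret over all rules for scaling them is $\tilde\Theta(\sqrt{\Gamma(C)T})$, where $\Gamma(C)$ is an explicit packing value. In particular, $k$ seeds serving equal groups of arms give $\tilde\Theta(\min\{k,m\}^{1/4}\sqrt{mNT})$.

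## I. Introduction

We consider *combinatorial Thompson sampling (CTS)* in *sleeping semi-bandits*. In each round an adversary decides which subsets of $N$ base arms are feasible. The agent plays one of them and sees the reward of every arm in it. Routing over links that fail and recover is a typical example.

Huang, Hu and Pan [1] analyze two Gaussian algorithms for this problem. Both add centered noise to the empirical means and play the best feasible subset. CTS-G gives every arm its own seed, inflates the variance by $m$, and has worst-case regret $\tilde\Theta(m\sqrt{NT})$. CL-SG gives all arms the same seed and reaches $\tilde\Theta(\sqrt{mNT})$.

These are the two ends of a large family. A network might keep one seed per domain, some links might miss the broadcast seed, or each link might receive a noisy copy. We ask: *what is the smallest worst-case regret that a given way of sharing seeds allows?*

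**Gaps in the existing theory.**

1. **The value of sharing is unknown.** The lower bound for CTS-G in [1] concerns one variance schedule. It does not separate the cost of independence from the cost of that schedule.
2. **Partial sharing is not covered.** Neither analysis identifies which feature of the correlations determines the regret.

**Our contributions.**

- **The exact price of independence.** Adding a cut-off to CTS-G lowers its regret to $\tilde O(m^{3/4}\sqrt{NT})$. To our knowledge, this is the first worst-case bound below $m\sqrt{NT}$ for independent centered noise on general feasible sets. A matching lower bound holds for all independent symmetric noise, however it depends on the history and the feasible set. A shared seed is therefore worth a factor $m^{1/4}$, up to logarithms.
- **A formula for every sharing pattern.** We determine the optimal regret, up to logarithms, for every nonnegative correlation matrix. The algorithm attaining it makes one optimization call per round and does not need to know $T$.

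## II. The Sleeping Semi-Bandit Problem with Shared Seeds

There are $N\ge2$ base arms. The reward vectors $X_t\in[0,1]^N$ are i.i.d. over rounds with unknown mean $r$. Their coordinates may be dependent. In round $t$, the agent sees a nonempty family $\Theta_t$ of subsets of $[N]$, each of size at most $m\le N$. It plays $A_t\in\Theta_t$ and observes $X_{a,t}$ for $a\in A_t$. Availability is *oblivious* if the sequence $(\Theta_t)$ is fixed in advance, and *adaptive* if $\Theta_t$ may depend on earlier rounds.

For $z\in\mathbb R^N$, write $z(A):=\sum_{a\in A}z_a$. With $A_t^*\in\arg\max_{A\in\Theta_t}r(A)$, the regret is
$$\mathcal R(T):=\sum_{t=1}^T\mathbf E\big[r(A_t^*)-r(A_t)\big].$$
Let $n_{a,t}$ be the number of pulls of arm $a$ before round $t$. Let $\hat r_{a,t}$ be its empirical mean, taken to be $0$ if $n_{a,t}=0$.

A *seed matrix* is a positive semidefinite $N\times N$ matrix $C$ with unit diagonal and nonnegative entries. In each round, a *$C$-sampler* chooses scales $\sigma_t\in\mathbb R^N$, then draws a fresh $w_t\sim\mathcal N(0,C)$, and plays
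$$A_t\in\arg\max_{A\in\Theta_t}\ \hat r_t(A)+\xi_t(A),\qquad \xi_{a,t}:=\sigma_{a,t}w_{a,t}.\tag{1}$$
The scales may be random and may depend on the history, $\Theta_t$ and $T$. CTS-G is a sampler for the identity matrix, and CL-SG is one for the all-ones matrix.

Put $\|z\|_C:=\sqrt{z^\top Cz}$. For $U\subseteq[N]$, let $v(U):=\|\mathbf 1_U\|_C$, the standard deviation of the sum of the seeds in $U$. Define
$$\Gamma(C):=\max\Big\{\sum_j\frac{|U_j|^3}{v(U_j)}\ :\ U_1,U_2,\ldots\subseteq[N]\text{ disjoint},\ 1\le|U_j|\le m\Big\}.\tag{2}$$
Since $\sqrt{|U|}\le v(U)\le|U|$, we have $mN/2\le\Gamma(C)\le m^{3/2}N$.

## III. Related Works

**Semi-Bandits.** CombUCB has regret $O(\sqrt{mNT\ln T})$, and $\Omega(\sqrt{mNT})$ is unavoidable [2]. CMOSS removes the factor $\sqrt{\ln T}$ under a cardinality constraint [3]. These methods shift the estimates upward, whereas our question concerns centered noise. Analyses of CTS are mostly gap-dependent [4]–[6]. The closest work is [1], from which we take the model and the two extreme algorithms. It names the trade-off between randomness and exploration as a future direction.

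**Shared Seeds.** A single seed also appears in cascading bandits [7], RandUCB [8] and reinforcement learning [9]. CTS with a correlated prior is studied in [10]. We know of no earlier lower bound that holds for a given correlation matrix and all scale rules.

**Techniques.** Our cut-off is modeled on MOSS [11], whose bonus vanishes after enough pulls. Bonuses proportional to $1/n$ occur in [12]. Our upper bounds use optimism with constant probability [13], [14], and control the seeds by a maximal inequality as in [1]. Using the action sets to bias a sampler's estimate goes back to [15]. Lemma 3 splits a random sum into its largest coefficients and a remainder, as in [16].

For linear bandits, Jin [17] obtains fourth-root rates in the size of adaptive menus. Gopalan [18] reaches the minimax rate on a fixed action set by freezing the sampling mean, which takes the algorithm outside the form (1).

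## IV. Optimally Scaled Gaussian Algorithms

We treat independent seeds first and general seed matrices second. Full proofs are in the Appendix. All upper bounds allow adaptive availability and dependent rewards. Throughout, $c>0$ denotes a universal constant, and
$$L_t:=\ln(2Nt),\qquad b_{a,t}:=\sqrt{\frac{3L_t}{n_{a,t}+1}}.$$

### A. CTS with Gaussian Priors and a Cut-Off (CTS-GC)

> **Algorithm 1: CTS-GC.** For $t=1,2,\ldots$:
> 1. Observe $\Theta_t$ and set $h_t=\sqrt m\,t/(N\sqrt{L_t})$.
> 2. Set $\sigma_{a,t}=\sqrt m\,b_{a,t}$ if $n_{a,t}+1\le h_t$, and $\sigma_{a,t}=0$ otherwise.
> 3. Draw $w_t\sim\mathcal N(0,I)$, play according to (1), and update the counts and means.

Below the cut-off, this is CTS-G with a slightly different logarithm. Above it, an arm is scored by its empirical mean alone.

**Theorem IV.1.** *(1) The regret of CTS-GC is at most $52\,m^{3/4}\sqrt{NT}\,L_T^{3/4}+1$.*

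*(2) Let $N\ge2m$ and $T\ge m^{3/2}N$. Consider any rule that maximizes $\hat r_t(A)+\xi_t(A)$, where, given the history and $\Theta_t$, the $\xi_{a,t}$ are independent and symmetric about zero. On some instance its regret is at least $c\,m^{3/4}\sqrt{NT}/\ln^{1/4}(4m)$.*

*a) Discussion.* The authors of [1] explain why independent seeds need variance inflation to make a whole super arm optimistic. CTS-GC keeps the inflation but stops paying for it early. Part (2) shows that heavy tails, occasional exploration and noise tailored to $\Theta_t$ give no further polynomial gain.

*b) Upper bound proof sketch.* Ignore logarithms and fix a cut-off $h$. Arms above it have error at most $h^{-1/2}$, which costs $Tm/\sqrt h$ in total. The noise on arms below it costs $N\sum_{n\le h}\sqrt{m/n}\approx N\sqrt{mh}$. The two costs balance at $h=\sqrt m\,T/N$.

*c) Lower bound proof sketch.* The adversary forces $n$ plays of a set $P$ of about $m$ arms. With constant probability, they are all underestimated by order $n^{-1/2}$. It then offers $P$ along with every set that keeps about $\sqrt m$ arms of $P$ and replaces the others by slightly worse arms.

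Whatever the scales, one of these rivals almost always collects at least as much noise as $P$. So only about $\sqrt m$ arms of $P$ are observed per round, and the underestimation lasts about $\sqrt m\,n$ rounds. Repeating this on $N/m$ blocks fills the horizon when $n\approx\sqrt m\,T/N$. Each round then costs about $m/\sqrt n$.

### B. Combinatorial Learning with Correlated Gaussian Seeds (CL-CG)

For a general $C$, different arms need different amounts of noise. Call $y\in(0,\infty)^N$ a *cover* of $C$ if
$$\Big(\sum_a x_a\Big)^2\le\big\|(y_ax_a^2)_{a\in[N]}\big\|_C\quad\text{for all }x\ge0\text{ with at most }m\text{ nonzero entries}.\tag{3}$$

> **Algorithm 2: CL-CG.** Input: $C$ and a cover $y$, with $Y=\sum_ay_a$. For $t=1,2,\ldots$:
> 1. Observe $\Theta_t$ and set $\epsilon_t=L_t^{5/4}\sqrt{Y/t}$.
> 2. Set $\sigma_{a,t}=y_ab_{a,t}^2/(4\epsilon_t)$.
> 3. Draw $w_t\sim\mathcal N(0,C)$, play according to (1), and update the counts and means.

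**Theorem IV.2.** *Let $C$ be any seed matrix.*

*(1) The regret of CL-CG is at most $14\sqrt{YT}\,L_T^{5/4}+1$. Moreover, $C$ has a cover with $Y=O(\Gamma(C)\ln^4(2m))$.*

*(2) If $N\ge2m$ and $T\ge\Gamma(C)$, then every $C$-sampler has regret at least $c\sqrt{\Gamma(C)T}/\ln^{1/4}(4m)$ on some instance.*

*a) Discussion.* The optimal worst-case regret of $C$-samplers is thus $\tilde\Theta(\sqrt{\Gamma(C)T})$. It is attained by noise whose standard deviation falls as $1/n_{a,t}$, faster than the posterior rate $1/\sqrt{n_{a,t}}$.

In both theorems, the hard instance can be chosen with oblivious availability and dependent rewards. It can also be chosen with adaptive availability and independent rewards.

The cover is computed once, from $C$ and $m$. Our general construction uses exhaustive search, but Section V gives closed forms for common patterns.

*b) Upper bound proof sketch.* By (3) and the inequality $x\le\epsilon+x^2/(4\epsilon)$, one standard deviation of noise covers the estimation error of any super arm, up to a slack $\epsilon$. The regret is then about $T\epsilon+Y/\epsilon$.

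To find a cheap cover, we repeatedly remove the set with the largest value of $|U|^2/v(U)$ and assign that value to its arms. The removed sets form a packing, so the assigned values sum to at most $\Gamma(C)$.

*c) Lower bound proof sketch.* We run the preceding construction on each set $U$ of an optimal packing. The rivals now keep about $v(U)$ arms. A stage of length $D$ costs about $\sqrt{D|U|^3/v(U)}$, and we take stage lengths proportional to $|U|^3/v(U)$.

## V. Examples

We report no experiments. Instead, we evaluate the formula on three patterns. The orders of $\Gamma$ are exact up to constants, and the regrets up to logarithms.

| Sharing pattern | $\Gamma(C)$ | Optimal regret |
|---|---|---|
| $k$ equal groups with one seed each; $\kappa=\min\{k,m\}$ | $\sqrt\kappa\,mN$ | $\kappa^{1/4}\sqrt{mNT}$ |
| All pairwise correlations $\rho$; $\kappa=\min\{1/\rho,m\}$ | $\sqrt\kappa\,mN$ | $\kappa^{1/4}\sqrt{mNT}$ |
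| $M\ge1$ arms with private seeds, the rest sharing one; $\mu=\min\{m,M\}$ | $mN+\mu^{3/2}M$ | $\sqrt{mNT}+\mu^{3/4}\sqrt{MT}$ |

*a) Groups and noisy copies.* In the first two rows, Cauchy–Schwarz gives $\|z\|_C\ge\|z\|_1/\sqrt\kappa$ for $z\ge0$ with at most $m$ nonzero entries. Hence $\Gamma\le\sqrt\kappa\,mN$, and $y_a=m\sqrt\kappa$ is a cover.

Conversely, there are $\lfloor N/m\rfloor$ disjoint $m$-sets with $v(U)^2\le2m^2/\kappa$. In the first row, list the arms cyclically by group and take consecutive blocks. In the second row, any $m$-sets work.

So $m$ equal groups are already no better than full independence, however large each group is.

*b) Arms that miss the seed.* A set with $i$ shared and $j$ private arms has $|U|^3/v(U)\le8\max\{i^2,j^{5/2}\}$, which gives the upper estimate of $\Gamma$. Blocks of $\mu$ private arms, together with $\Gamma\ge mN/2$, give the lower estimate. By Cauchy–Schwarz, a cover is $y_a=3m$ on shared arms and $y_a=3\mu^{3/2}$ on private arms.

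So up to $N/\sqrt m$ arms can miss the seed without changing the order of the regret.

## VI. Conclusion

One packing value determines, up to logarithms, the best worst-case regret for every way of sharing Gaussian seeds. Optimally scaled independent seeds lose only a factor $m^{1/4}$ against a single seed.

We have not optimized the constants or logarithms. Our lower bounds use specially built feasible sets, and they need either dependent rewards or adaptive availability. The optimal rates remain open for restricted families such as paths, and for independent rewards under oblivious availability.

## Appendix

### A. Notations and Facts

Write $x^+:=\max\{x,0\}$ and $x^-:=(-x)^+$. The vector $z_A$ agrees with $z$ on $A$ and vanishes elsewhere. Let $\Phi$ be the standard normal distribution function. Since the entries of $C$ lie in $[0,1]$, the function $\|\cdot\|_C$ is coordinatewise nondecreasing on nonnegative vectors, where it satisfies $\|z\|_2\le\|z\|_C\le\|z\|_1$.

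**Fact 1** ([19, Sec. 2.5]). For $J$ standard Gaussians with any dependence, $\mathbf E\max_j|Z_j|\le\sqrt{2\ln(2J)}$.

**Fact 2.** Let $w\sim\mathcal N(0,C)$, or let $C=I$ and let $w$ consist of independent uniform signs. Let $P\subseteq U$ and $f=\sum_{a\in P}f_a(w_a)$, where each $f_a$ is 1-Lipschitz. Then for $x\ge0$,
$$\Pr(f\ge\mathbf Ef+x)\le e^{-x^2/(2v(U)^2)}.$$

For signs, this is Hoeffding's inequality. In the Gaussian case, write $w=C^{1/2}Z$ with $Z$ standard. Every sign vector supported on $P$ has $C$-norm at most $v(U)$, so $f$ is $v(U)$-Lipschitz in $Z$. The claim is then Gaussian concentration [19, Thm. 5.6].

**Fact 3.** If $T\ge N\ge2m$, every algorithm has regret at least $c\sqrt{mNT}$ on some instance with a fixed feasible set and independent rewards.

Indeed, for $T\ge J\ge2$ there is a prior on $J$-armed Bernoulli bandits under which every algorithm has expected regret $\Omega(\sqrt{JT})$ [20, proof of Thm. 5.1]. Take $m$ independent copies with $J=\lfloor N/m\rfloor$, and let a super arm choose one arm in each copy.

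### B. Proof of Lemma 1

**Lemma 1.** *Consider a $C$-sampler whose scales are nonnegative and determined by the history. Suppose that deterministic numbers $\epsilon_t\ge0$ and $\Lambda$ always satisfy*
$$b_t(A)\le\epsilon_t+\|(\sigma_t)_A\|_C\ \text{ for all }|A|\le m,\qquad\sum_{t=1}^T\sigma_t(A_t)\le\Lambda.\tag{4}$$
*Then $\mathcal R(T)\le2\sum_{t\le T}\epsilon_t+13\Lambda\sqrt{L_T}+1$.*

*Proof.* **Step 1: Concentration.** Let $\mathcal E_t$ be the event that $|\hat r_{a,t}-r_a|\le b_{a,t}$ for all $a$. The inequality is automatic when $n_{a,t}=0$. For each arm and each count $1\le n<t$, Hoeffding's inequality bounds the failure probability by $2e^{-3L_t}$. Thus $\Pr(\overline{\mathcal E_t})\le(2Nt)^{-2}$, and the rounds in which $\mathcal E_t$ fails contribute at most $1$ to the regret.

**Step 2: One round.** Let $\mathbf E_t$ condition on the history and $\Theta_t$, and suppose that $\mathcal E_t$ holds. Put
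$$V:=\max_{A\in\Theta_t}\hat r_t(A),\qquad d:=V-\hat r_t(A_t^*),\qquad\nu:=\|(\sigma_t)_{A_t^*}\|_C.$$
Comparing $A_t$ with $A_t^*$ in (1) gives $\xi_t(A_t)\ge\xi_t(A_t^*)-d$. With probability at least $\Phi(-1)>1/7$, we have $\xi_t(A_t^*)\ge\nu$. Hence $\nu-d\le7\,\mathbf E_t[\xi_t(A_t)^+]$, and (4) yields
$$r(A_t^*)-V\le b_t(A_t^*)-d\le\epsilon_t+7\,\mathbf E_t[\xi_t(A_t)^+].$$
Next, compare $A_t$ with a maximizer of $\hat r_t$, whose noise has mean zero. This gives
$$V-\mathbf E_t[\hat r_t(A_t)]\le\mathbf E_t[\xi_t(A_t)].$$
Finally, (4) gives $\hat r_t(A_t)-r(A_t)\le\epsilon_t+\sigma_t(A_t)$. Adding the three bounds,
$$\mathbf E_t[r(A_t^*)-r(A_t)]\le2\epsilon_t+\mathbf E_t\big[8\,\xi_t(A_t)^++\sigma_t(A_t)\big].$$

**Step 3: Summation.** We have $\sum_t\xi_t(A_t)^+\le\Lambda\max_{a,t}|w_{a,t}|$. By Fact 1, its expectation is at most $\Lambda\sqrt{2L_T}$. The lemma follows from $1+8\sqrt{2L_T}\le13\sqrt{L_T}$. ∎

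### C. Proof of Lemma 2

**Lemma 2.** *Every seed matrix has a cover with $Y\le2K^2(1+\ln m)^2\,\Gamma(C)$, where $K:=1+\lfloor\frac32\log_2m\rfloor$.*

*Proof.* Among the remaining arms, choose a nonempty set $U$ of size at most $m$ that maximizes $|U|^2/v(U)$. Give each of its arms the weight $\pi_a:=|U|^2/v(U)\in[1,m^{3/2}]$, remove $U$, and repeat until no arm remains. The removed sets are disjoint, so $\sum_a\pi_a\le\Gamma(C)$.

Any nonempty $W$ with $|W|\le m$ is a candidate at the first step that removes one of its arms. Therefore
$$|W|^2/v(W)\le\max_{a\in W}\pi_a.\tag{5}$$

Take $x$ as in (3) and put $z_a:=\pi_ax_a^2$. Split the support of $x$ into the $K$ classes $\{a:2^i\le\pi_a<2^{i+1}\}$. Within class $i$, order the entries as $x_{(1)}\ge x_{(2)}\ge\cdots$, and let $W_j$ consist of the first $j$ arms. By monotonicity and (5),
$$\|z\|_C\ge2^ix_{(j)}^2\,v(W_j)\ge j^2x_{(j)}^2/2.$$
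So $x_{(j)}\le\sqrt{2\|z\|_C}/j$. Summing over $j$ and over the classes gives
$$\sum_ax_a\le K(1+\ln m)\sqrt{2\|z\|_C}.$$
Hence $y:=2K^2(1+\ln m)^2\pi$ is a cover. ∎

### D. Proof of the Upper Bounds

We use that $t/\sqrt{L_t}$ is increasing and that $\sum_{t\le T}t^{-1/2}\le2\sqrt T$.

*Proof of Theorem IV.1(1).* Put $R:=m^{3/4}\sqrt{NT}L_T^{3/4}$ and $\epsilon_t:=m\sqrt{3L_t/h_t}$. The arms of $A$ above the cut-off contribute at most $\epsilon_t$ to $b_t(A)$. By Cauchy–Schwarz, the other arms contribute at most $\|(\sigma_t)_A\|_2$. This is the first condition in (4), and $\sum_t\epsilon_t\le2\sqrt3R$.

Summing over the pulls of each arm,
$$\sum_t\sigma_t(A_t)\le N\sum_{1\le j\le h_T}\sqrt{3mL_T/j}\le2N\sqrt{3mL_Th_T}=2\sqrt3R/\sqrt{L_T}.$$
Lemma 1 gives $\mathcal R(T)\le30\sqrt3R+1\le52R+1$. ∎

*Proof of Theorem IV.2(1).* By (3),
$$b_t(A)\le\epsilon_t+\frac{b_t(A)^2}{4\epsilon_t}\le\epsilon_t+\|(\sigma_t)_A\|_C.$$
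Also $\sum_t\epsilon_t\le2\sqrt{YT}L_T^{5/4}$. Since $\sum_{j\le T}1/j\le L_T$,
$$\sum_t\sigma_t(A_t)\le\frac{3\sqrt T}{4\sqrt Y L_T^{1/4}}\sum_ay_a\sum_{j\le T}\frac1j\le\frac34\sqrt{YT}L_T^{3/4}.$$
Lemma 1 gives the regret bound, and Lemma 2 gives the cover. ∎

### E. Proof of Lemma 3

**Lemma 3.** *Let $w$ be as in Fact 2, fix $\sigma\in\mathbb R^N$, and put $\xi_a=\sigma_aw_a$. Let $P,F\subseteq U$ be disjoint sets of size $q$, and let $s$ be an integer with $1\le s\le q/8$. With probability at least $1-4e^{-s^2/(32v(U)^2)}$, some $B\subseteq P\cup F$ satisfies*
$$|B|=q,\qquad|B\cap P|=s,\qquad\xi(B)\ge\xi(P).$$

*Proof.* Put $\delta:=e^{-s^2/(32v(U)^2)}$, and write $\xi_a=|\sigma_a|u_a$ with $u_a=\pm w_a$. Each $u_a$ is symmetric, and $\mathbf E\min\{u_a^+,1\}\ge1/4$ for both seed laws.

Let $H$ consist of the $s$ arms of $P$ with the largest $|\sigma_a|$, and let $\theta:=\min_{a\in H}|\sigma_a|$. With the convention $0/0=0$, define
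$$f:=-\sum_{a\in H}u_a^-+\sum_{a\in P\setminus H}\frac{|\sigma_a|}{\theta}u_a,\qquad f':=\sum_{a\in P}\min\{u_a^+,1\}.$$
Then $\mathbf Ef\le-s/4$ and $\mathbf Ef'\ge q/4\ge2s$. Apply Fact 2 to $f$ and $-f'$. With probability at least $1-2\delta$, both $f\le0$ and $f'\ge s$ hold.

On this event, the set $S_0:=\{a\in H:u_a>0\}$ satisfies $\xi(P\setminus S_0)\le\theta f\le0$. At least $s$ arms of $P$ have $u_a>0$. Adding such arms to $S_0$ gives a set $S\subseteq P$ with $|S|=s$ and $\xi(P\setminus S)\le0$.

Apply the same argument to $F$ and $-\sigma$. With probability at least $1-2\delta$, it gives $S'\subseteq F$ with $|S'|=s$ and $\xi(F\setminus S')\ge0$. Take $B:=S\cup(F\setminus S')$. ∎

### F. Proof of Lemma 4

**Lemma 4.** *Let $U,P,F,q,s$ be as in Lemma 3, with $s\le q/64$ and $4e^{-s^2/(32v(U)^2)}\le s/q$. Let $D$ and $n$ be positive integers with $n\ge\max\{4,16sD/q\}$, and put $\beta:=n^{-1/2}$. Condition on a history after which:*

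- *every arm of $P$ is Bernoulli$(1/2)$, has been pulled $n$ times, and has empirical mean at most $1/2-6\beta$;*
- *every arm of $F$ has constant reward $1/2-\beta$ and has been pulled.*

*For the next $D$ rounds, offer*
$$\{P\}\cup\{B\subseteq P\cup F:\ |B|=q,\ |B\cap P|\le s\}.\tag{6}$$
*Then every rule (1) with seeds as in Fact 2 has conditional expected regret at least $Dq\beta/6$ in these rounds.*

*Proof.* **Step 1: $P$ is rarely played while it looks worse.** Call a round *misleading* if $\hat r_t(P)<\hat r_t(B)$ for every $B$ in (6) with $|B\cap P|=s$. Equivalently,
$$\sum_{a\in P\setminus S}\big(\hat r_{a,t}-\tfrac12+\beta\big)<0\quad\text{for all }S\subseteq P\text{ with }|S|=s.\tag{7}$$
This property is determined by the history. Apply Lemma 3 conditionally on the history and the scales. It shows that $P$ is played in a misleading round with probability at most $s/q$.

Let $Z$ count the misleading rounds in which $P$ is played. By Markov's inequality, $\Pr(Z>3Ds/q)\le1/3$.

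**Step 2: New observations fluctuate little.** For $a\in P$, let $G_{a,j}$ be the sum of its first $j$ new rewards minus $j/2$. Put $\Psi_a:=\max_jG_{a,j}/(n+j)\ge0$, where $j\ge0$ ranges over the counts reached during the $D$ rounds.

For $x>0$, Hoeffding's lemma shows that $\exp(8xG_{a,j}-8x^2j)$, evaluated at the current count, is a supermartingale over rounds. If $G_{a,j}>x(n+j)$, its value exceeds $e^{8nx^2}$. Ville's inequality therefore gives $\Pr(\Psi_a>x)\le e^{-8nx^2}$.

Integrating, $\mathbf E\Psi_a\le\sqrt{\pi/(32n)}\le\beta/3$. Hence $\Pr(\sum_{a\in P}\Psi_a>q\beta)\le1/3$.

**Step 3: The underestimation persists.** With probability at least $1/3$, both $Z\le3Ds/q$ and $\sum_{a\in P}\Psi_a\le q\beta$ hold. We show by induction that all $D$ rounds are then misleading.

Suppose that all the earlier ones are. Then the number of new pulls of arms of $P$ so far is at most
$$sD+qZ\le4sD\le qn/4.$$
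So at most $q/4$ arms have more than $n$ new pulls. An arm with $j$ new pulls satisfies
$$\hat r_{a,t}-\tfrac12\le-6\beta\,\frac n{n+j}+\Psi_a.$$
For any $S$ of size $s$, more than $2q/3$ arms of $P\setminus S$ have $j\le n$. The sum in (7) is therefore strictly less than $-2q\beta+q\beta+q\beta=0$. This completes the induction.

On this event, $P$ is played at most $3D/64$ times, and every other play loses at least $(q-s)\beta$. The regret is then at least $Dq\beta/2$. Off the event, it is nonnegative. ∎

### G. Proof of the Lower Bounds

*Proof of Theorem IV.2(2).* Put $p:=\Phi(-12)/2$. By the central limit theorem, there is a universal $n_0\ge4$ such that, for all $n\ge n_0$,
$$\Pr\big(\mathrm{Bin}(n,\tfrac12)/n\le\tfrac12-6/\sqrt n\big)\ge p.\tag{8}$$
For a nonempty set $U$ with $|U|\le m$, write $v=v(U)\ge1$ and define
$$g:=\frac{|U|^3}{v},\qquad q:=\Big\lfloor\frac{p|U|}4\Big\rfloor,\qquad s:=\Big\lceil v\sqrt{32\ln(4|U|/v)}\Big\rceil.$$
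Then $v\le s\le7v\sqrt{\ln(4|U|/v)}$.

Call $U$ *loose* if $|U|\ge c_0v$. Choose the universal constant $c_0$ so large that every loose set satisfies $|U|\ge n_0$, $q\ge p|U|/8$ and $s\le q/64$. For a loose set we also have
$$4e^{-s^2/(32v^2)}\le v/|U|\le s/q.$$

Fix a packing that attains (2), and let $\Gamma'$ be the sum of $g$ over its loose sets. Its other sets contribute at most $c_0\sum_j|U_j|^2\le c_0mN$.

**Case 1: $\Gamma'<\Gamma(C)/2$.** Then $\Gamma(C)\le2c_0mN$. Since $T\ge\Gamma(C)\ge N$, Fact 3 proves the claim.

**Case 2: $\Gamma'\ge\Gamma(C)/2$.** We run one stage for each loose set $U$ of the packing, with
$$D:=\Big\lfloor\frac{Tg}{2\Gamma'}\Big\rfloor,\qquad n:=\Big\lceil\frac{16sD}{q}\Big\rceil,\qquad\beta:=n^{-1/2}.$$
Since $T\ge\Gamma'$, we have $D\ge Tg/(4\Gamma')\ge g/4$. Consequently $16sD/q\ge4|U|^2\ge n_0$ and $n\le32sD/q\le D/2$.

Choose disjoint sets $P_0,F\subseteq U$ of sizes $\lceil|U|/2\rceil$ and $q$. The arms of $P_0$ are Bernoulli$(1/2)$, and the arms of $F$ have constant reward $1/2-\beta$. The stage has three phases:

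1. Offer only $P_0$ for $n$ rounds.
2. Offer only $F$ for one round.
3. Let $P$ be the $q$ arms of $P_0$ with the lowest empirical means, breaking ties by index. Offer (6) for $D$ rounds.

A stage lasts at most $2D$ rounds, so all stages fit into $T$ rounds. Any leftover rounds offer a single super arm, and unused arms have reward $0$.

After the first phase, consider the fraction of arms of $P_0$ with empirical mean at most $1/2-6\beta$. By (8), its expectation is at least $p$. It lies in $[0,1]$, so it is at least $p/2$ with probability at least $p/2$, whatever the dependence among the arms.

On that event, Lemma 4 applies. The expected regret of the stage is therefore at least
$$\frac{pDq}{12\sqrt n}\ \ge\ \frac p{12}\sqrt{\frac{Dq^3}{32s}}\ \ge\ \frac{c\,g\sqrt{T/\Gamma'}}{\ln^{1/4}(4m)}.$$
The last step uses $D\ge Tg/(4\Gamma')$ and $q^3/s\ge(p/8)^3g/(7\sqrt{\ln(4m)})$. Summing over the stages gives $c\sqrt{\Gamma'T}/\ln^{1/4}(4m)$, as required.

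The argument allows any joint law for the rewards in $P_0$. If they are independent, we obtain an instance with independent rewards. If they all equal one coin flip in each round, then $P$ is always the first $q$ arms of $P_0$, and the availability is oblivious. ∎

*Proof of Theorem IV.1(2).* Given the history and $\Theta_t$, the noise has the same law as $(\sigma_aw_a)_a$, where $\sigma$ is a copy of $\xi_t$ and $w$ is an independent vector of independent uniform signs. Lemmas 3 and 4 hold for these seeds with $C=I$, so the preceding proof applies unchanged. Here $v(U)=\sqrt{|U|}$, and hence $m^{3/2}N/2\le\Gamma(I)\le m^{3/2}N$. ∎
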